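# Two marked nodes suffice: a short proof that PINT is more expressive than MP-TGNs and CAW

Claude

*Autonomous unpublished manuscript*

## Abstract

Link predictors for temporal graphs commonly pass messages between nodes (MP-TGNs) or encode anonymized temporal walks (CAW). Souza, Mesquita, Kaski and Garg introduced PINT, and their main theorem states that it is strictly more expressive than both families. We give a short, self-contained proof of this theorem that uses no computation trees. A walk *through* a node is a pair of walks *from* that node, so message passing recovers the counts used by CAW once the two endpoints of the query are marked. A single 8-cycle then separates PINT from both families.

The proof needs only one coordinate of PINT's positional features. It shows that $2L-1$ layers subsume CAW with $L$-node walks on every graph. For any fixed feature dimension, the factor two is necessary.

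## 1 Introduction

Temporal graph networks predict future interactions from a history of timestamped events. Message-passing models (MP-TGNs) [9] embed the two endpoints of a candidate link separately. Causal anonymous walks (CAW) [13] follow events backwards in time from both endpoints and record how the resulting walks overlap. Souza et al. [11] showed that the two families are incomparable. They proposed PINT, which runs injective message passing on memory states and relative positional features. Their main theorem [11, Proposition 9] says that PINT distinguishes strictly more pairs of events than either family.

The argument in [11] is the only one we know of. It characterizes message passing by isomorphisms of temporal computation trees, interprets the positional features on monotone subtrees, and compares leaf counts in those subtrees. How much of this does the theorem need? Which part of the positional features does the work?

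We show that one elementary fact is enough: an injective embedding determines the labeled walks that leave a node, in any temporal order. Applied at an arbitrary node, this gives the identity that CAW assigns to the node. Applied at an endpoint of the query, it gives the anonymized walks. The positional features serve only to mark the endpoints. Marking is a known device for static graphs [15, 16], and Appendix C credits the ingredients in detail.

| Task | Route in [11] | Route here |
|---|---|---|
| Injective layers | Proposition 8 | The latest timestamp dominates (Lemma 1) |
| PINT subsumes MP-TGNs | Tree isomorphisms (Lemma 1, Proposition 2) | Immediate from Lemma 1 |
| PINT subsumes CAW | Monotone trees (Lemmas 2 and B1), merged trees, leaf counts | Lemma 2, applied twice |
| Strictness | Two constructions (Proposition 5) | One cycle |

*Table 1: The two proofs. Each column uses its own paper's numbering.*

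**Our contributions** are:

- a short proof of the full theorem, for real timestamps and positional features of any dimension, with a depth bound that does not depend on the graph (Proposition 1);
- a separate example, not needed for that proof, showing that the depth bound has the right leading constant and that monotone trees alone do not determine CAW's input (Proposition 2).

## 2 Preliminaries

A *temporal graph* $\mathcal G(t)$ is a finite set of undirected events $(w,y,\tau)$ on a finite node set, with real timestamps $\tau<t$. Nodes and events carry feature vectors. The neighborhood $\mathcal N(w)$ contains one triple $(y,e,\tau)$ for each event $(w,y,\tau)$ with feature $e$. We fix $t$ and call a candidate event $(u,v,t)$ the *query* $(u,v)$.

A *walk* with $n\ge0$ steps is a sequence $(w_0,t_1,w_1,\dots,t_n,w_n)$ in which each $(w_{i-1},w_i,t_i)$ is an event. We put $t_0=t$. The walk is *temporal* if $t_1>\dots>t_n$. General walks have no constraint on their timestamps.

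**Message-passing temporal graph nets (MP-TGNs).** Each node $w$ has a memory state $s_w$, initialized to its feature vector. When $w$ takes part in events, a rule shared by all nodes updates $s_w$ from the states of the participants, the event features and the elapsed time. Starting from $q_w^{(0)}=s_w$, the network computes

$$q_w^{(\ell+1)}=\mathrm{Update}^{(\ell)}\Big(q_w^{(\ell)},\ \mathrm{Agg}^{(\ell)}\{\!\{(q_y^{(\ell)},t-\tau,e):(y,e,\tau)\in\mathcal N(w)\}\!\}\Big)\tag{1}$$

with arbitrary update and aggregation functions. Double braces denote multisets. With $K$ layers, the query embedding is a function of $(q_u^{(K)},q_v^{(K)})$.

**Causal anonymous walks (CAW).** Fix $L\ge1$. The set $S_a$ consists of the maximal temporal walks from $a$ with at most $L$ nodes. Explicitly, a walk with $n\le L-1$ steps lies in $S_a$ when

- **(i)** $w_0=a$;
- **(ii)** $t_1>\dots>t_n$;
- **(iii)** $n=L-1$, or $w_n$ has no event earlier than $t_n$.

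For $0\le k<L$, let $g(w;S_a)[k]$ be the number of walks in $S_a$ with $w_k=w$. CAW *anonymizes* a walk by keeping its timestamps and replacing each node $w$ with its *identity* $\{g(w;S_u),g(w;S_v)\}$. It encodes each anonymized walk with a recurrent network and pools the results. The query embedding is therefore a function of the multiset of anonymized walks of $S_u\cup S_v$.

**PINT.** Fix $d\ge1$. The positional feature $r_{w\to a}\in\mathbb N^d$ has coordinates $0,\dots,d-1$. It starts as $(1,0,\dots,0)$ if $w=a$ and as zero otherwise. For $k\ge1$, an event between $a$ and $b$ adds the previous value of $r_{w\to b}[k-1]$ to $r_{w\to a}[k]$, and likewise with $a$ and $b$ exchanged. Coordinate $0$ never changes, so

$$r_{w\to a}[0]=\mathbf 1[w=a].\tag{2}$$

PINT may use any MP-TGN memory. For the query $(u,v)$ it computes

$$
\begin{aligned}
h_w^{(0)}&=s_w\,\Vert\, r_{w\to u}\,\Vert\, r_{w\to v},\\
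h_w^{(\ell+1)}&=\mathrm{MLP}^{(\ell)}_{\rm upd}\Big(h_w^{(\ell)}\ \Big\Vert \sum_{(y,e,\tau)\in\mathcal N(w)}\mathrm{MLP}^{(\ell)}_{\rm agg}\big(h_y^{(\ell)}\Vert e\big)\,\alpha^{-\beta(t-\tau)}\Big),
\end{aligned}\tag{3}
$$

where $\Vert$ is concatenation and $\alpha,\beta$ are scalar parameters. A readout combines the final embeddings of $u$ and $v$. In our constructions it is concatenation. By (2), $h_w^{(0)}$ records whether $w=u$ and whether $w=v$. We call these two bits the *marks* of $w$.

A model *distinguishes* two queries if it gives them different embeddings. As in the analysis of [11], all models see complete neighborhoods and complete sets of walks. Appendix A covers minor variants of these definitions.

## 3 The power and limits of PINT

We first describe what a PINT embedding retains, and then compare the three models. All proofs are in Appendix B.

### 3.1 Recovering walks from embeddings

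Fix a temporal graph. The quantities below depend on a node and a query. We say that one quantity *determines* another if the second is a function of the first, with the same function for all nodes and all queries.

**Lemma 1 (Injective layers).** *For any memory, any $d$ and any number of layers, the parameters of PINT can be chosen so that, at every layer, $h_w^{(\ell+1)}$ determines both $h_w^{(\ell)}$ and $\{\!\{(h_y^{(\ell)},e,\tau):(y,e,\tau)\in\mathcal N(w)\}\!\}$.*

We call such a PINT *injective*.

**Definition 1 (Trace).** The *$j$-trace* of a walk $(w_0,t_1,\dots,t_n,w_n)$ is $(h^{(j)}_{w_0},t_1,\dots,t_n,h^{(j)}_{w_n})$.

**Lemma 2 (Embeddings determine walks).** *In an injective PINT, $h_w^{(j+n)}$ determines the multiset of $j$-traces of all walks from $w$ with at most $n$ steps.*

### 3.2 Distinguishing temporal links

**Proposition 1 (Expressiveness of PINT; [11, Proposition 9]).** *PINT is strictly more powerful than both MP-TGNs and CAW at distinguishing events. More precisely, for every $d\ge1$:*

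1. *For every temporal graph and every $K$-layer MP-TGN, some $K$-layer PINT distinguishes all pairs of queries that the MP-TGN distinguishes.*
2. *For every temporal graph and every $L$, some $(2L-1)$-layer PINT distinguishes all pairs of queries that any CAW with parameter $L$ distinguishes.*
3. *Some temporal graph has two queries that a 3-layer PINT distinguishes, but that no MP-TGN and no CAW distinguishes.*

The main point is Statement 2. To count the walks of $S_u$ that pass through $w$, we cut each of them at $w$. One piece leaves $w$ with decreasing timestamps. The other, read in reverse, leaves $w$ with increasing timestamps and ends at the node marked $u$. Lemma 2 covers both kinds of walk.

**When does a shallow PINT fail?** The theorem in [11] places no bound on depth. One might hope that PINT needs only as many layers as CAW takes steps, but this is false.

**Proposition 2 (Limitations of shallow PINT).** *For all $L\ge3$ and $d\ge1$, some temporal graph has two queries that a CAW with parameter $L$ distinguishes, but that no PINT with $d$-dimensional positional features and at most $\max\{L-1,\ 2L-d-3\}$ layers distinguishes, whatever its memory.*

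The example also exposes a gap in the original argument [11, Appendix B.12]. That argument restricts the computation trees to their monotone subtrees, and deduces equality of CAW's counts from an isomorphism of these subtrees alone. In our example the monotone subtrees are isomorphic, with all their annotations, yet the anonymized walks differ. The theorem itself stands, by Proposition 1.

## 4 Conclusion

PINT's advantage in expressiveness follows from injective message passing and two marked nodes. The higher coordinates of the positional features are not needed for the theorem, and memory is not needed for the comparison with CAW. In particular, the theorem holds for every walk length at the value $d=4$ used in the main experiments of [11]. For fixed $d$, the depth needed to subsume CAW is $2L-O(1)$. We leave open the exact depth when $d$ grows with $L$.

## A Further details on the models

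Proposition 1 also holds under the following conventions.

**Sets of walks.** We use maximal walks, following [11, Appendix A.3]. If $S_a$ instead contains all temporal walks from $a$ with at most $L$ nodes, delete condition (iii) from the proof.

**Order of the positional features.** When embedding $v$, one may list $r_{w\to v}$ before $r_{w\to u}$. This amounts to embedding $v$ under the query $(v,u)$. The proof is unchanged, because CAW's identities are unordered pairs.

**Normalization.** We use only that $r_{w\to a}[0]\ne0$ exactly when $w=a$. This remains true after the $L_1$-normalization used in [11].

**One network for many graphs.** The proof of Lemma 1 needs only bounded neighborhoods, finitely many timestamps and finitely many possible inputs to each layer. A single PINT therefore serves all graphs whose neighborhood sizes obey a fixed bound and whose features and timestamps lie in fixed finite sets.

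## B Proofs

### B.1 Proof of Lemma 1: Injective layers

Choose $\alpha\ge2$ larger than every $|\mathcal N(w)|$. Choose $\beta>0$ so that $\beta|\tau-\tau'|\ge1$ for all distinct timestamps $\tau,\tau'$. Then two different multisets of fewer than $\alpha$ timestamps have different sums of the weights $\alpha^{-\beta(t-\tau)}$. Indeed, after we cancel common elements, the latest remaining timestamp lies in only one multiset. Its weight is at least $\alpha$ times each weight left in the other, so it exceeds their sum.

Now choose the layers in order. Over all nodes and queries, each MLP receives finitely many inputs. An MLP can take any prescribed values on a finite set: project the set injectively to a line and interpolate with ReLUs. Let $\mathrm{MLP}_{\rm agg}^{(\ell)}$ be a one-hot encoding of its inputs, and let $\mathrm{MLP}_{\rm upd}^{(\ell)}$ be the identity. Then $h_w^{(\ell+1)}$ contains $h_w^{(\ell)}$. The coordinate of the sum in (3) indexed by $(h,e)$ determines the multiset of timestamps with which $(h,e)$ occurs around $w$. ∎

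### B.2 Proof of Lemma 2: Embeddings determine walks

We use induction on $n$.

[*Base case*] For $n=0$, the only trace is $(h_w^{(j)})$.

[*Induction step*] A walk from $w$ with at most $n$ steps is either $(w)$, or a step $(y,e,\tau)\in\mathcal N(w)$ followed by a walk from $y$ with at most $n-1$ steps. By Lemma 1, $h_w^{(j+n)}$ determines $h_w^{(j)}$ and the multiset of pairs $(\tau,h_y^{(j+n-1)})$. By induction, each $h_y^{(j+n-1)}$ determines the multiset of $j$-traces of the continuations from $y$. ∎

### B.3 Proof of Proposition 1: Expressiveness of PINT

We use an injective PINT throughout.

**Statement 1: PINT subsumes MP-TGNs.**

Give PINT the memory of the MP-TGN, so that $h_w^{(0)}$ determines $q_w^{(0)}$. If $h_w^{(\ell)}$ determines $q_w^{(\ell)}$, then by Lemma 1, $h_w^{(\ell+1)}$ determines all the arguments in (1), and hence $q_w^{(\ell+1)}$. So $(h_u^{(K)},h_v^{(K)})$ determines the MP-TGN's query embedding.

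**Statement 2: PINT subsumes CAW.**

Conditions (i)–(iii) can be tested on the 1-trace of a walk. The trace lists the walk's timestamps, and $h_y^{(1)}$ determines the marks of $y$ and the timestamps of the events at $y$.

*Step 1: $h_w^{(L)}$ determines the identity of $w$.* Fix $a\in\{u,v\}$ and $k<L$, and consider the walks with at most $L-1$ steps that have $w_k=w$. Cut such a walk at position $k$ and reverse the first piece. This is a bijection onto the pairs of walks from $w$ in which the first has $k$ steps and the second has at most $L-1-k$. The 1-traces of the two pieces give the 1-trace of the whole walk, and so decide whether it lies in $S_a$. Hence $g(w;S_a)[k]$ can be counted from the multiset of 1-traces of the walks from $w$ with at most $L-1$ steps. By Lemma 2, $h_w^{(L)}$ determines that multiset.

*Step 2: for $a\in\{u,v\}$, $h_a^{(2L-1)}$ determines the anonymized walks of $S_a$.* By Lemma 2, it determines the multiset of $L$-traces of the walks from $a$ with at most $L-1$ steps. Each $L$-trace determines the corresponding 1-trace, so we can keep exactly those that satisfy (ii) and (iii). Step 1 then converts each embedding in these traces into an identity.

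The sets $S_u$ and $S_v$ are disjoint unless $u=v$, which the marks reveal. So $(h_u^{(2L-1)},h_v^{(2L-1)})$ determines the multiset of anonymized walks of $S_u\cup S_v$, and with it CAW's query embedding.

**Statement 3: both inclusions are strict.**

Take the cycle on the nodes $0,1,\dots,7$, with equal node features, equal event features and one common timestamp. Compare the queries $(0,3)$ and $(0,4)$.

- By rotational symmetry, an MP-TGN gives all nodes the same embedding. It cannot distinguish the queries.
- Temporal walks have at most one step. The renaming that fixes $7,0,1$ and sends $2,3,4$ to $3,4,5$ therefore carries $(S_0,S_3)$ to $(S_0,S_4)$. The anonymized walks coincide, so no CAW distinguishes the queries.
- By Lemma 2 with $j=0$, $h_0^{(3)}$ determines whether a walk from node $0$ reaches the node marked $v$ within three steps. This holds for $(0,3)$ and fails for $(0,4)$, so PINT distinguishes the queries. ∎

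### B.4 Proof of Proposition 2: Limitations of shallow PINT

Classifying temporal walks by their first event gives the recursion that defines $r$. Hence $r_{w\to a}[k]$ is the number of $k$-step temporal walks from $a$ to $w$.

Start with the following ten events. All features are equal.

| Time | Events |
|---|---|
| 1 | $y_1z_1,\ y_2z_2$ |
| 2 | $ay_1,\ a'y_2,\ bz_1,\ b'z_2$ |
| 3 | $ay_2,\ a'y_1,\ bz_2,\ b'z_1$ |

Attach to each of $a,a',b,b'$ a path of $L-3$ events, with timestamps $4,\dots,L$ increasing outwards. Call the free ends $u,u',v,v'$, respectively. For $L=3$ these are $a,a',b,b'$ themselves. We compare the queries $(u,v)$ and $(u,v')$.

Each free end has three maximal temporal walks, all with $L$ nodes. They run down the attached path and finish as follows:

$$
\begin{aligned}
S_u&:\quad a\,y_1z_1,\quad a\,y_2z_2,\quad a\,y_2a';\\
S_v&:\quad b\,z_1y_1,\quad b\,z_2y_2,\quad b\,z_2b';\\
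S_{v'}&:\quad b'z_2y_2,\quad b'z_1y_1,\quad b'z_1b.
\end{aligned}
$$

**Statement 1: CAW distinguishes the queries.**

Let $\delta_k$ be the unit vector at position $k$, and put $I_j=\{j\delta_{L-2},\delta_{L-1}\}$ for $j=1,2$. Under both queries, $y_j$ has identity $I_j$. The node $z_j$ has identity $I_j$ under $(u,v)$ and $I_{3-j}$ under $(u,v')$. No other node has $\delta_{L-2}$ in its identity. So two of the six anonymized walks end in $I_1,I_1$ for the first query, and none does for the second. An encoder that tests whether the last two identities both contain $\delta_{L-2}$, followed by mean pooling, distinguishes the queries.

**Statement 2: a shallow PINT does not.**

By the list above, $r_{w\to v}$ and $r_{w\to v'}$ can differ only when $w$ lies on the path attached at $b$ or at $b'$ (including $b$ and $b'$), within $d-1$ steps of its free end. The distance from $u$ is $L$ to each of $b,b'$, and $2L-3$ to each of $v,v'$. So every such $w$ is at distance at least $\max\{L,\ 2L-d-2\}$ from $u$, which exceeds the number of layers. Memory states do not depend on the query. Hence $u$ has the same embedding under $(u,v)$ and $(u,v')$.

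The same argument with the two sides exchanged shows that $v$ has the same embedding under $(u,v)$ and $(u',v)$. Swapping primed with unprimed paths, and index 1 with index 2, is an automorphism that carries $(u',v)$ to $(u,v')$. So the embedding of $v$ under $(u,v)$ equals that of $v'$ under $(u,v')$. The readout receives the same input for both queries. ∎

**Remark.** The monotone computation tree of a node [11, Definition 2] is the tree of its temporal walks. Temporal walks from $u$ never reach the paths at $b$ and $b'$. The monotone tree of $u$, annotated with states and positional features, is therefore the same under both queries, for every depth and every $d$. By the symmetries just used, the annotated monotone trees of $v$ under $(u,v)$ and of $v'$ under $(u,v')$ are isomorphic. This proves the claim made after Proposition 2.

## C Additional related works

**Injectivity, walks and marks in static GNNs.** The link between injective message passing and color refinement is due to Xu et al. [14] and Morris et al. [8]. Lemma 1 is a variant of the digit encoding in [14], which Souza et al. [11, Proposition 8] adapted to exponential time decay. Statement 1 of Proposition 1 is the usual consequence of injectivity, as it is in [11]. Lemma 2 is a timestamped form of the standard fact that color refinement determines counts of labeled walks; see [2, 3, 5] for related results.

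You et al. [15] showed that message passing can count the walks that end at a marked root, which is the closest precedent for Step 1 of Appendix B.3. Labeling the endpoints of a link is studied by Li et al. [6] and Zhang et al. [16]. What we add is the observation that cutting a walk at a node reduces CAW's identities, and hence the theorem, to these facts.

**Other analyses of temporal models.** Lu et al. [7] express the relative encodings of PINT and CAW through temporal walk matrices with different weights. Wałęga and Rawson [12] give Weisfeiler–Leman characterizations of local and global temporal message passing. Chen et al. [1] mark nodes along the computation path to go beyond the temporal 1-WL test, and Sandfelder et al. [10] go beyond it with motif counts anchored at the query. Kammer, Kiefer and Meintrup [4] use the fact that 2-WL colors determine the numbers of temporal walks between pairs of nodes in their study of temporal exploration.
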